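\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,tikz}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{formulation}{Formulation}
\newtheorem{transf}{Transformation}
\newcommand{\K}{\mathcal{K}}

\title{The price of an artificial root in prize-collecting\\ Steiner tree relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directed cut formulations of the prize-collecting Steiner tree problem (PCSTP) need a root. One can add an artificial root or, as Rehfeldt and Koch propose, find a vertex of an optimal solution and root the problem there. This article determines how much the LP bound can suffer from the first choice. The benchmark is the weakest bound obtained by rooting at a single vertex of positive prize. Let $D$ be the largest distance between two such vertices. The artificial root loses at most $D$, and it loses nothing if its bound on the net worth (collected prizes minus edge costs) is at least $D$. Both statements are tight. The proof rests on a family of planar instances with $n$ vertices and treewidth three. On these the rooted relaxations together give the exact optimum, whereas the artificial root overestimates the optimal net worth by a factor of $\Omega(n^{1/9})$.
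\end{abstract}

\section{Introduction}

An instance of the prize-collecting Steiner tree problem (PCSTP) consists of a connected graph $G=(V,E)$, costs $c:E\to\mathbb{Q}_{>0}$, and prizes $p:V\to\mathbb{Q}_{\ge0}$. The task is to find a tree $S\subseteq G$ that minimizes
\[
C(S):=c(E(S))+p(V\setminus V(S)).
\]
With $M:=p(V)$, this is the same as maximizing the \emph{net worth} $M-C(S)=p(V(S))-c(E(S))$. The vertices of positive prize are called \emph{potential terminals}.

Exact solvers commonly turn the PCSTP into a Steiner arborescence problem and use directed cuts~\cite{Lju06,RK18,RK22}. Since no vertex of the solution is known in advance, they add an artificial root. Rehfeldt and Koch~\cite{RK18} call their formulation of this kind $PrizeCut$. They also develop tests that show some potential terminals to be part of an optimal solution. These terminals are then fixed, and one of them serves as the root of a second formulation, $PrizeRCut$. By Proposition~8 of~\cite{RK18}, this switch never weakens the LP bound and can strengthen it.

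The switch does two things at once: it forces vertices into the solution, and it removes the artificial root. The example in~\cite{RK18} demonstrates the first effect only. It fixes five terminals, and its optimal fractional solution to $PrizeCut$ already sends the whole unit of root flow to one vertex. For the classical Steiner tree problem, the location of the root has no influence on the bound~\cite{GM93}, and the same is true for the choice among fixed terminals~\cite[Proposition~7]{RK18}. So one might expect that splitting the root among several vertices merely averages rooted solutions. This article shows that it can do much more, and determines how much.

Let $\Lambda$ be the upper bound on the net worth given by the LP relaxation of $PrizeCut$. Let $\lambda$ be the largest, and hence weakest, of the corresponding values for $PrizeRCut$ with one fixed potential terminal. Then $\Lambda-\lambda$ is the increase of the lower bound on $C$ that \emph{every} choice of a root achieves. Let $D$ be the largest distance between two potential terminals. The results are as follows.
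\begin{itemize}
\item Every instance satisfies $\Lambda=\lambda$ or $0<\lambda<\Lambda<D$ (Proposition~\ref{prop:upper}).
\item Every triple with $0<\lambda<\Lambda<D$ is a limit of triples that occur (Proposition~\ref{prop:tight}). In particular, the supremum of $(\Lambda-\lambda)/D$ is exactly $1$.
\item There are arbitrarily large planar instances of treewidth three on which $\lambda$ is the optimal net worth and $\Lambda\ge |V|^{1/9}\lambda/6$ (Proposition~\ref{prop:poly}). On graphs of treewidth two both bounds are exact~\cite{MPL94}.
\end{itemize}
The difference $\Lambda-\lambda$ is the same for both objectives, but the polynomial factor concerns the net worth only. On the planar instances the quotient of the two bounds on $C$ tends to $1$. Since $\Lambda\le M\le|V|\lambda$ always holds, the worst factor is $|V|^{\Theta(1)}$. The best exponent is left open.

Recent work on the bidirected cut relaxation compares it with the integer optimum. For Steiner trees its integrality gap is at least $6/5$~\cite{Vic20} and less than $2$~\cite{BGT24,PT26}. The net worth is $\mathcal{NP}$-hard to approximate within any constant~\cite{FPS01}, so a large integrality gap for that objective would be no surprise. The gap shown here lies between two polynomial-time bounds, and trying each root closes it completely. We are not aware of any earlier instance with $\Lambda>\lambda$.

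Several tools are borrowed. The passage between directed cuts and subtour constraints follows Goemans and Myung~\cite{GM93}. The construction starts from the classical wheel that also appears in~\cite{RK18}, and recursive replacement of edges is a standard device. The new step is Lemma~\ref{lem:ladder}, in which two fractional structures share the cost of one path. It multiplies the net worth available to a split root by $9/5$, while the bound for a single root stays the same.

\subsection{Preliminaries and notation}

Let $T_p\neq\emptyset$ be the set of potential terminals. For a vector $x$ and an index set $J$, write $x(J):=\sum_{j\in J}x_j$. Let $A$ contain both orientations of each edge, each with the cost of that edge, and let $\delta^-(W)$ be the set of arcs that enter $W\subseteq V$.

A \emph{network} is a pair of capacities $f\in\mathbb{R}^A_{\ge0}$ and supplies $z\in\mathbb{R}^V_{\ge0}$. Regard $z_v$ as the capacity of an arc from an external source to $v$, and define
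\[
\kappa(W):=z(W)+f(\delta^-(W)),\qquad \varphi(v):=\min\{\kappa(W)\mid v\in W\subseteq V\}.
\]
Thus $\varphi(v)$ is the value of a maximum flow from the source to $v$.

\begin{formulation}[LP relaxation of $PrizeCut$]\label{form:lp}
Minimize
\[
c^Tf+\sum_{t\in T_p}p(t)q_t+M\,(z(V)-1)
\]
over all $q\in[0,1]^{T_p}$ and all networks $(f,z)$ that satisfy $z\le1$, $z(V\setminus T_p)=0$, $f_{uv}+f_{vu}\le1$ for all $uv\in E$, and
\begin{equation}\label{eq:lp}
z(V)\ge1,\qquad \varphi(t)+q_t\ge1\quad\text{for all }t\in T_p.
\end{equation}
\end{formulation}

This is the relaxation from~\cite{RK18} with its zero-cost arcs eliminated. There, each $t\in T_p$ has an arc of cost $M$ from the artificial root (variable $z_t$), and free arcs to a copy $t'$ and to an auxiliary vertex $v_0'$. The arc $(v_0',t')$ has cost $p(t)$ (variable $q_t$). The cut constraints require a unit flow to each $t'$, which implies~\eqref{eq:lp}. Conversely, given~\eqref{eq:lp}, one can send $1-q_t$ through $t$ and take the remaining $q_t$ from unused supply through $v_0'$.

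Restricting $z$ to the unit vector of $t\in T_p$ gives the LP relaxation of $PrizeRCut$ with $t$ as the only fixed terminal. Denote that formulation by $PrizeRCut(t)$. With $v_{LP}$ for optimal LP values, set
\[
\Lambda:=M-v_{LP}(PrizeCut),\qquad \lambda_t:=M-v_{LP}(PrizeRCut(t)),\qquad \lambda:=\max_{t\in T_p}\lambda_t.
\]
Every optimal tree contains a potential terminal. Hence the optimal net worth $\omega$ satisfies $0<\omega\le\lambda\le\Lambda$.

\section{Bounding the loss}

\subsection{Forgetting directions}

For $x\in\mathbb{R}^E_{\ge0}$, $y\in\mathbb{R}^V_{\ge0}$, and a subgraph $H$ of $G$, define
\[
g(H):=y(V(H))-x(E(H)),\qquad N(H):=\sum_{v\in V(H)}p(v)y_v-\sum_{e\in E(H)}c(e)x_e.
\]
A vertex set stands for the subgraph that it induces. For the incidence vector of a forest, $g(G)$ is the number of components and $N(G)$ is the net worth. The generalized subtour constraints~\cite{GM93,MPL94} define the cone
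\[
\K(G):=\{(x,y)\ge0\mid g(W)\ge y_v\text{ for all }v\in W\subseteq V\}.
\]
Three consequences will be used throughout. A point of $\K(G)$ restricts to a point of $\K(H)$ for each subgraph $H$. It satisfies $g(H)\ge y_v$ for each $v\in V(H)$. Finally, $x_{uv}\le\min\{y_u,y_v\}$ for each edge $uv$.

The next lemma combines a fractional form of a theorem of Lov\'asz~\cite{Lov73} with the orientation technique of~\cite{GM93}. Appendix~\ref{app:net} contains a proof.

\begin{lemma}\label{lem:net}
\begin{enumerate}
\item[(a)] For each network $(f,z)$ there is a point $(x,y)\in\K(G)$ with $y=\varphi$, $c^Tx\le c^Tf$, and $g(G)\le z(V)$.
\item[(b)] Let $(x,y)\in\K(G)$, and let $t_1,\dots,t_s$ be any ordering of $T_p$. There is a network with $f_{uv}+f_{vu}=x_{uv}$ for all edges, $z(V\setminus T_p)=0$, $z(V)\le g(G)$, and $z_{t_1}=y_{t_1}$, such that
\[
y_{t_i}\le\varphi(t_i)\le z_{t_1}+\dots+z_{t_i}\qquad\text{for }i=1,\dots,s.
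\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cone}
For each $t\in T_p$,
\begin{align*}
\Lambda&=\max\{N(G)\mid (x,y)\in\K(G),\ g(G)=1\},\\
\lambda_t&=\max\{N(G)\mid (x,y)\in\K(G),\ g(G)=y_t=1\}.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Lambda^*$ be the first maximum. Then $0\le\Lambda^*\le M$, and by scaling $N(G)\le\Lambda^*g(G)$ on all of $\K(G)$. Take a feasible solution to Formulation~\ref{form:lp} and apply Lemma~\ref{lem:net}(a). Since $y_u\ge1-q_u$ on $T_p$, the difference between $M$ and the objective value is at most
\[
N(G)-M(z(V)-1)\le\Lambda^*z(V)-M(z(V)-1)\le\Lambda^*.
\]
If $z$ is the unit vector of $t$, the point also satisfies $1=y_t\le g(G)\le1$. This proves ``$\le$'' in both equations.

Conversely, a point with $g(G)=1$ has all entries at most $1$. Apply Lemma~\ref{lem:net}(b) with $t_1=t$, raise $z_t$ until $z(V)=1$, and set $q_u:=1-y_u$. The result is feasible and has objective value $M-N(G)$. If $y_t=1$, then $z$ is the unit vector of $t$.
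\end{proof}

The last solution also satisfies $\sum_{j>i}z_{t_j}\le q_{t_i}$ for all $i$. Hence the asymmetry constraints of~\cite{Lju06}, which here read $z_{t_j}\le q_{t_i}$ for $i<j$, do not change $\Lambda$. All results below remain true if they are added.

\subsection{Moving the supply}

\begin{proposition}\label{prop:upper}
Either $\Lambda=\lambda$ or $\lambda<\Lambda<D$. In particular,
\[
0\le\min_{t\in T_p}v_{LP}(PrizeRCut(t))-v_{LP}(PrizeCut)\le D.
\]
\end{proposition}

\begin{proof}
Take $(x,y)\in\K(G)$ with $g(G)=1$ and $N(G)=\Lambda$. Choose $t\in T_p$ such that $m:=y_t$ is largest. Then $0<m\le1$. Let $(f,z)$ be the network from Lemma~\ref{lem:net}(b) with $t_1=t$. For each $u\in T_p\setminus\{t\}$, remove the supply $z_u$ and add capacity $z_u$ along a shortest path directed from $t$ to $u$. This costs at most $(1-m)D$.

A set that contains $t$ still has capacity at least $m$, and the capacity of any other set has not decreased. So the new network has total supply $m$ and satisfies $\varphi(u)\ge y_u$ for all $u\in T_p$. Lemma~\ref{lem:net}(a) turns it into a point with $g(G)=y_t=m$ and net worth at least $\Lambda-(1-m)D$. By Lemma~\ref{lem:cone}, this net worth is at most $m\lambda$. Therefore
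\[
m(\Lambda-\lambda)\le(1-m)(D-\Lambda).
\]
If the left side is positive, then $\Lambda<D$.
\end{proof}

The loss can only come close to $D$ if $\lambda$ is negligible compared with $\Lambda$. The next section prepares instances of this kind.

\section{Amplifying the loss}

A \emph{gadget} is a connected graph $H$ with costs, prizes, and two distinguished vertices $a,b$ of prize zero, its \emph{poles}. For a point of $\K(H)$ set
\[
\xi(H):=y_a+y_b-g(H).
\]
If $H$ replaces an edge $ab$ of a larger graph, then $\xi(H)$ takes the place of $x_{ab}$ in the value of $g$ for that graph.

A \emph{witness} is a point of $\K(H)$ with $y\le1$, $y_a=y_b=1$, $g(H)=\frac32$, and $g(W)\ge\frac32$ for every $W$ that contains both poles. A witness has $\xi(H)=\frac12$, so it acts as half an edge. The gadget has \emph{type} $(B,w)$ if it has a witness with $N(H)=w$, and all points of $\K(H)$ satisfy
\begin{equation}\label{eq:type}
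N(H)+\pi\,\xi(H)\le\Big(w+\frac\pi2\Big)\min\{y_a,y_b\}\qquad\text{for all }\pi\in\big[\tfrac9{10}B,\,B\big].
\end{equation}
One can read $\pi$ as the price of a unit of root supply. A \emph{$B$-link} is a gadget of type $(B,B/2)$ for which all points of $\K(H)$ also satisfy
\begin{equation}\label{eq:root}
N(H)\le B\,g(H)-(B-8)\,y_r\qquad\text{for every potential terminal $r$ of $H$.}
\end{equation}
By Lemma~\ref{lem:cone}, a $B$-link has $\lambda\le8$, and its scaled witness shows that $\Lambda\ge B/3$. The aim is thus to build links with large $B$.

Gadgets will be assembled from a \emph{skeleton}, a graph in which some edges are \emph{virtual}. Each virtual edge is replaced by its own copy of a gadget, whose poles are identified with the ends of the edge. Witnesses can then be checked on the skeleton.

\begin{lemma}\label{lem:subst}
Let $H$ be assembled from a skeleton $S$ and gadgets $H_j$ that have witnesses. Take a point of $\K(S)$ with $x=\frac12$ on all virtual edges and $y=1$ at their ends, and write $g_S$ for its function $g$. Inserting the witnesses gives a point of $\K(H)$ with $g(H)=g_S(S)$ and $g(W)\ge g_S(W\cap V(S))$ for all $W\subseteq V(H)$.
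\end{lemma}

\begin{proof}
Let $d_j$ be $g(W\cap V(H_j))$ minus $0$, $1$, or $\frac32$, according as $W$ contains zero, one, or two poles of $H_j$. Then
\[
g(W)=g_S(W\cap V(S))+\sum_jd_j.
\]
All $d_j$ are nonnegative, and they vanish for $W=V(H)$. It remains to show $g(W)\ge y_v$ for a vertex $v\in W$ that lies in some $H_j$ and is not a pole. If $W$ contains a pole of $H_j$, the first term is at least $1\ge y_v$. Otherwise $d_j\ge y_v$.
\end{proof}

\subsection{Gluing two wheels}

Let $F$ consist of a cycle $s_0,t_{01},s_1,t_{12},s_2,t_{02}$, a hub $h$ adjacent to $s_0,s_1,s_2$, and a vertex $a$ adjacent to $h$. All edges have cost $5$. The vertices $t_{01},t_{12},t_{02}$ have prize $6$, the vertices $h,s_1,s_2$ have prize $4$, and $a,s_0$ have prize $0$. Let $F'$ be a second copy, with $b$ in place of $a$. The \emph{double wheel} is obtained by identifying the two copies of $s_0$. Its poles are $a$ and $b$, see Figure~\ref{fig}.

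\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=0pt,minimum size=5mm,font=\scriptsize}]
\node[v] (s0) at (0,0) {$s_0$};
\foreach \sg/\pole in {-1/a,1/b}{
 \node[v] (h) at (\sg*1.7,0) {$h$};
 \node[v] (p) at (\sg*2.55,0) {$\pole$};
 \node[v] (t1) at (\sg*0.85,1.2) {$t_{01}$};
 \node[v] (s1) at (\sg*2.55,1.2) {$s_1$};
 \node[v] (t3) at (\sg*3.4,0) {$t_{12}$};
 \node[v] (s2) at (\sg*2.55,-1.2) {$s_2$};
 \node[v] (t2) at (\sg*0.85,-1.2) {$t_{02}$};
 \draw (s0)--(t1)--(s1)--(t3)--(s2)--(t2)--(s0);
 \draw (h)--(s0) (h)--(s1) (h)--(s2) (h)--(p);
}
\draw[dashed] (5,1)--(9,1) (5,-1)--(9,-1);
\draw (5,0)--(9,0);
\foreach \i in {5,...,9}{
 \draw (\i,-1)--(\i,1);
 \foreach \j in {-1,0,1}{\fill (\i,\j) circle (2pt);}
}
\node[left] at (5,1) {$a$}; \node[left] at (5,-1) {$b$};
\node[right] at (9.1,1) {$\cdots\ R$};
\node[right] at (9.1,0) {$\cdots\ Z$};
\node[right] at (9.1,-1) {$\cdots\ R'$};
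\end{tikzpicture}
\caption{The double wheel (left) and the skeleton of a ladder (right). Virtual edges are dashed.}
\label{fig}
\end{figure}

\begin{lemma}\label{lem:wheel}
The double wheel $H$ has type $(8,-3)$.
\end{lemma}

\begin{proof}
\emph{Witness.} Set $y=\frac12$ on all vertices $s_i$ and $y=1$ elsewhere. Set $x=1$ on the two edges at the poles and $x=\frac12$ elsewhere. Then $g(F)=1$ and $N(F)=26-27.5$. Hence $g(H)=\frac32$ and $N(H)=-3$.

Let $W\subseteq V(F)\setminus\{a\}$ contain $i$ of the vertices $s_0,s_1,s_2$. Each vertex of prize $6$ in $W$ that has $d$ neighbors in $W$ contributes $1-d/2\ge0$ to $g(W)$, together with its edges. The rest of $W$ contributes $1$ if $h\in W$, and $i/2$ otherwise. Since $d\le i$, it follows that $g(W)\ge y_v$ for all $v\in W$. Adding $a$ leaves $g(W)$ unchanged if $h\in W$, and increases it by $1$ otherwise. So the point restricts to $\K(F)$, and likewise to $\K(F')$.

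For $W\subseteq V(H)$, the value $g(W)$ is the sum of its values on the two halves, reduced by $\frac12$ if $s_0\in W$. It is therefore at least the value on either half, and at least $\frac32$ if $a,b\in W$.

\emph{Inequality.} For any point of $\K(H)$, define
\[
e:=g(F)-y_a\ge0,\qquad \nu:=y_{t_{01}}+y_{t_{12}}+y_{t_{02}}-y_h-y_{s_1}-y_{s_2},
\]
and define $e',\nu'$ in the same way for $F'$. The set $Q=\{h,s_1,s_2,t_{12}\}$ has $g(Q)\ge y_{t_{12}}$. The six edges of $F$ that are not inside $Q$ have total $x$-value at most $y_h+3y_{s_0}+y_{s_1}+y_{s_2}$. Thus
\begin{equation}\label{eq:w1}
e\ge\nu-2y_{s_0}.
\end{equation}
Next, the constraints $g(F)\ge y_{t_{02}}$, $g(F-a)\ge y_{t_{01}}$, and $g(F-t_{12})\ge y_a$ give, in this order,
\[
e\ge y_{t_{02}}-y_a,\qquad e\ge y_{t_{01}}-y_h,\qquad e\ge y_{t_{12}}-y_{s_1}-y_{s_2}.
\]
Their sum is
\begin{equation}\label{eq:w2}
3e\ge\nu-y_a.
\end{equation}
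By the definitions, $\xi(H)=y_{s_0}-e-e'$ and $N(H)+5\xi(H)=\nu+\nu'-5y_{s_0}$. With~\eqref{eq:w1} and~\eqref{eq:w2} this yields
\begin{align}
N(H)+6\xi(H)&=(\nu-2y_{s_0}-e)+(\nu'-2y_{s_0}-e')\le0,\notag\\
N(H)+8\xi(H)&=(\nu-3e)+(\nu'-2y_{s_0}-e')-2e'\le y_a-2e'.\label{eq:w3}
\end{align}
By symmetry and convex combination, \eqref{eq:type} holds with $w=-3$ for all $\pi\in[6,8]$.
\end{proof}

The double wheel already gives an instance with $15$ vertices and $\Lambda>\lambda$. Assign prize $7$ to both poles, and let $N(H)$ still refer to the old prizes. The witness, scaled by $\frac23$, shows that $\Lambda\ge\frac{22}3$. Any point with $g(H)=1$ has net worth
\[
7+N(H)+7\xi(H)=8+N(H)+8\xi(H)-y_a-y_b.
\]
The left side is at most $7+\frac12\min\{y_a,y_b\}$. By~\eqref{eq:w3}, the right side is at most $8-y_b-2e'$ and at most $8-y_a-2e$. So a net worth of at least $\frac{22}3$ forces $y_a=y_b=\frac23$ and $e=e'=0$. Then $g(F)=g(F')=\frac23$, and no vertex has $y_v=1$. Hence $\lambda<\frac{22}3$.

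\subsection{Adding pages}

The first operation increases $w$ and keeps $B$.

\begin{transf}[Book]\leavevmode

\textbf{Input:} a gadget $J$, an integer $j\ge1$, and a prize $\sigma\ge0$.

\textbf{Output:} a gadget with poles $a,b$.
\begin{enumerate}
\item Take vertices $a,b$ of prize $0$ and vertices $u_1,\dots,u_j$ of prize $\sigma$, called pages.
\item Add virtual edges $ab$ and $au_i,bu_i$ for $i=1,\dots,j$.
\item Replace each virtual edge by a copy of $J$.
\end{enumerate}
\end{transf}

\begin{lemma}\label{lem:book}
Let $J$ have type $(B,w)$, and suppose that $\gamma:=\sigma+2w\ge0$ and $\sigma+w\le\frac9{20}B$. Then the book $H$ has type $(B,w+j\gamma)$.
\end{lemma}

\begin{proof}
Set $y=1$ and $x=\frac12$ on the skeleton. A set that contains both poles has $g_S=\frac32$, and every other nonempty set has $g_S\ge1$. Lemma~\ref{lem:subst} gives a witness with net worth $w+j\gamma$.

Let $\pi\in[\frac9{10}B,B]$ and $\beta:=w+\pi/2$. The assumptions imply $0\le\gamma\le\beta$. The value $\xi(H)$ is the sum of $\xi$ over all copies of $J$, minus $\sum_iy_{u_i}$. So a page $u$ and its two copies of $J$ contribute at most
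\[
\beta\min\{y_a,y_u\}+\beta y_u+(\sigma-\pi)y_u
\le\gamma y_a+(2\beta-\gamma+\sigma-\pi)y_u=\gamma y_a
\]
to $N(H)+\pi\xi(H)$. The copy on $ab$ contributes at most $\beta y_a$. The same bounds hold with $y_b$, which proves~\eqref{eq:type}.
\end{proof}

Let $L_0$ be the book of double wheels with $j=14$ and $\sigma=6.5$. Lemma~\ref{lem:book} applies with $\gamma=\frac12$, so $L_0$ has type $(8,4)$. For $\pi=8$, inequality~\eqref{eq:type} implies $N(L_0)\le8g(L_0)$, which is~\eqref{eq:root}. Hence $L_0$ is an $8$-link.

\subsection{Sharing a path}

A \emph{row} of $k$ links is assembled from a path $u_0,\dots,u_k$ with zero prizes, all of whose edges are virtual. The vertices $u_i$ form its \emph{spine}.

\begin{lemma}\label{lem:row}
Let $R$ be a row of $k$ copies of a $B$-link. Every point of $\K(R)$ satisfies~\eqref{eq:root} for $R$. With $m:=\max_iy_{u_i}$, it also satisfies
\begin{equation}\label{eq:row}
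N(R)-\pi g(R)\le\Big(\frac{k(B-\pi)}2-\pi\Big)m\qquad\text{for all }\pi\in\big[\tfrac9{10}B,\,B\big].
\end{equation}
\end{lemma}

\begin{proof}
Denote the links by $H_1,\dots,H_k$, and let $Y:=\sum_iy_{u_i}$. Then $g(R)=Y-\sum_j\xi(H_j)$. Fix a spine vertex with value $m$, and apply~\eqref{eq:type} to each link, using the pole farther from that vertex. Every other spine vertex is used once. Thus
\[
N(R)-\pi g(R)\le\frac{B+\pi}2(Y-m)-\pi Y=\frac{B-\pi}2(Y-m)-\pi m.
\]
Now~\eqref{eq:row} follows from $Y-m\le km$.

Let $r$ be a potential terminal in $H_j$. For this link, \eqref{eq:root} reads
\[
N(H_j)+B\xi(H_j)\le B(y_{u_{j-1}}+y_{u_j})-(B-8)y_r.
\]
To each other link apply~\eqref{eq:type} with $\pi=B$, using the pole farther from $H_j$. In the sum each spine vertex has coefficient $B$, which gives~\eqref{eq:root} for $R$.
\end{proof}

A row of witnesses earns $kB/2$, but needs $1+k/2$ units of supply. The next operation lets two rows reduce this need by means of a common path.

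\begin{transf}[Ladder]\leavevmode

\textbf{Input:} a $B$-link $L$.

\textbf{Output:} a gadget with poles $a=u_0$ and $b=u_0'$.
\begin{enumerate}
\item Take two rows $R,R'$ of $24$ copies of $L$ each, with spines $u_0,\dots,u_{24}$ and $u_0',\dots,u_{24}'$.
\item Add a path $Z$ on new vertices $v_0,\dots,v_{24}$ of prize $0$, with edges of cost $\mu:=B/10$.
\item For $i=0,\dots,24$, add the rungs $u_iv_i$ and $u_i'v_i$, each of cost $\ell:=9B/10$.
\end{enumerate}
\end{transf}

\begin{lemma}\label{lem:ladder}
Let $B':=9B/5$. The ladder $H$ has type $(B',B'/6)$. Moreover, for each potential terminal $r$ in $R'$, all points of $\K(H)$ satisfy
\begin{equation}\label{eq:ladroot}
N(H)+B'\xi(H)\le\tfrac23B'y_a+B'y_b-(B'-8)y_r.
\end{equation}
For $r$ in $R$ the same holds with $a$ and $b$ exchanged.
\end{lemma}

\begin{proof}
\emph{Witness.} The skeleton is a $3\times25$ grid. Set $y=1$ on the spines, $y=\frac12$ on $Z$, and $x=\frac12$ on all its edges. For a set $W$ of skeleton vertices, count the components of $W$ within each of the three horizontal paths. Add the number of spine vertices in $W$ whose neighbor on $Z$ is not in $W$. The total is $2g_S(W)$.

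This total is at least $1$ if $W\ne\emptyset$, at least $2$ if $W$ meets a spine, and at least $3$ if $W$ meets both spines. It equals $3$ for the whole grid. So Lemma~\ref{lem:subst} gives a witness, and its net worth is
\[
48\cdot\frac B2-\frac{50\ell+24\mu}2=\frac{3B}{10}=\frac{B'}6.
\]

\emph{Inequalities.} Take a point of $\K(H)$ and a price $\pi'\in[\frac9{10}B',B']$. The two rows will be estimated at different prices, $\pi$ and $B$, where
\[
\eta:=\frac{B'-\pi'}{24}\ge0,\qquad \pi:=\ell+\eta.
\]
Let $\beta':=B'/6+\pi'/2$. Using $B'=2\ell$ and $B=\ell+\mu$, one checks that
\begin{equation}\label{eq:par}
\tfrac9{10}B\le\pi\le B\le\pi',\qquad 12(B-\pi)=\beta'\le\pi',\qquad \pi+\ell-\pi'=25\eta.
\end{equation}
Let $X$ and $X'$ be the total $x$-values of the rungs at $R$ and at $R'$. Let $U:=V(R)\cup V(Z)$ and $U':=V(R')\cup V(Z)$. Then
\begin{align*}
g(U)&=g(R)+g(Z)-X, & g(H)&=g(U)+g(U')-g(Z),\\
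g(U')&=g(R')+g(Z)-X', & N(H)&=N(R)+N(R')-\ell(X+X')-\mu\,x(E(Z)).
\end{align*}
These equations give the identity
\begin{equation}\label{eq:split}
\begin{split}
N(H)-\pi'g(H)={}&\big[N(R)-\pi g(R)-(\pi'-\pi)g(U)\big]\\
&+\big[N(R')-Bg(R')-(\pi'-B)g(U')\big]+\Delta,
\end{split}
\end{equation}
where
\[
\Delta:=\eta X+\mu X'-\mu\,x(E(Z))-(\pi+B-\pi')g(Z).
\]
The three terms will be bounded separately.

Both $X$ and $X'$ are at most $y(V(Z))$. Each of the $25$ vertices of $Z$ has $y_v\le g(Z)$. Together with~\eqref{eq:par}, this shows
\[
\Delta\le\eta\,y(V(Z))-(\pi+\ell-\pi')g(Z)=\eta\big(y(V(Z))-25g(Z)\big)\le0.
\]

Let $m$ be the largest $y$-value on the spine of $R$. Then $g(U)\ge m\ge y_a$. By~\eqref{eq:row} and~\eqref{eq:par}, the first bracket in~\eqref{eq:split} is at most
\[
(\beta'-\pi)m-(\pi'-\pi)m=(\beta'-\pi')m\le(\beta'-\pi')y_a.
\]

For the second bracket, use~\eqref{eq:row} at price $B$ and $g(U')\ge y_b$. The bracket is at most $-By_b-(\pi'-B)y_b=-\pi'y_b$. Adding $\pi'(y_a+y_b)$ to~\eqref{eq:split} now gives $N(H)+\pi'\xi(H)\le\beta'y_a$. The ladder is symmetric, so~\eqref{eq:type} follows.

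Finally, let $r$ be a potential terminal in $R'$, and take $\pi'=B'$, so that $\beta'=\frac23B'$. By Lemma~\ref{lem:row} and $g(U')\ge y_r$, the second bracket is also at most
\[
-(B-8)y_r-(B'-B)y_r=-(B'-8)y_r.
\]
With this estimate, adding $B'(y_a+y_b)$ to~\eqref{eq:split} gives~\eqref{eq:ladroot}.
\end{proof}

Three ladders restore the net worth that a link needs.

\begin{lemma}\label{lem:step}
Let $J$ be the ladder built from a $B$-link. The book $H$ obtained from $J$ with $j=1$ and $\sigma=0$ is a $B'$-link, where $B'=9B/5$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:book} applies with $w=B'/6$ and shows that $H$ has type $(B',B'/2)$. The skeleton of $H$ is a triangle with zero prizes, and~\eqref{eq:root} does not depend on which corners are the poles. Given a potential terminal $r$, name the corners $a,b,u$ so that $r$ lies in the ladder on $ab$ and~\eqref{eq:ladroot} holds for that ladder.

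By~\eqref{eq:type}, the value of $N+B'\xi$ is at most $\frac23B'y_u$ for the ladder on $bu$, and at most $\frac13B'(y_a+y_u)$ for the ladder on $au$. Let $\Xi$ be the sum of $\xi$ over the three ladders. Adding the three bounds gives
\[
N(H)+B'\Xi\le B'(y_a+y_b+y_u)-(B'-8)y_r.
\]
Since $g(H)=y_a+y_b+y_u-\Xi$, this is~\eqref{eq:root}.
\end{proof}

\section{Building worst-case instances}

Starting from $L_0$, repeated use of Lemma~\ref{lem:step} yields for each $i\ge0$ a $B_i$-link $L_i$, where
\[
B_i:=8\,(9/5)^i.
\]
One additional vertex makes the rooted bound exact.

\begin{lemma}\label{lem:close}
Let $R$ be a row of $k\ge1$ copies of $L_i$, and let $\alpha\in[8,B_i]$ be rational. Form a connected graph $G$ by adding a vertex $t^*$ of prize $\alpha$ and any set of new edges of cost at least $B_i$. Then the tree $\{t^*\}$ is optimal, and
\[
\omega=\lambda=\lambda_{t^*}=\alpha,\qquad \frac k{k+2}B_i\le\Lambda\le B_i.
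\]
\end{lemma}

\begin{proof}
Take a point of $\K(G)$, and let $X$ be the total $x$-value of the new edges. Then $g(G)=g(R)+y_{t^*}-X$ and $N(G)\le N(R)+\alpha y_{t^*}-B_iX$. By Lemma~\ref{lem:row}, each potential terminal $r$ of $R$ satisfies
\[
N(G)\le B_i\,g(G)-(B_i-8)y_r-(B_i-\alpha)y_{t^*}.
\]
Lemma~\ref{lem:cone} now gives $\Lambda\le B_i$, $\lambda_r\le8$, and $\lambda_{t^*}\le\alpha$. The tree $\{t^*\}$ has net worth $\alpha$, which proves the equations.

For the lower bound, set $y=1$ and $x=\frac12$ on the skeleton path of $R$. Apply Lemma~\ref{lem:subst} and extend the point by zeros. The result lies in $\K(G)$ and has $g(G)=1+k/2$ and $N(G)=kB_i/2$. Scaling it to $g(G)=1$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:poly}
For infinitely many $n$ there is a planar PCSTP instance with $n$ vertices and treewidth three such that
\[
\omega=\lambda=8\qquad\text{and}\qquad\Lambda\ge\frac{n^{1/9}}6\,\lambda.
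\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:close} with $k=1$ and $\alpha=8$, and join $t^*$ to one pole by an edge of cost $B_i$. Then $\omega=\lambda=8$ and $\Lambda/\lambda\ge(9/5)^i/3$.

Let $n_i$ be the number of vertices of $L_i$ other than the poles. Then $n_0=29\cdot13+14=391$ and
\[
n_{i+1}=3(48n_i+73)+1=144n_i+220.
\]
Hence $n=n_i+3\le394\cdot144^i$. Because $(9/5)^9>144$ and $394<2^9$, it follows that $(9/5)^i\ge n^{1/9}/2$.

Call a gadget or skeleton \emph{flat} if it is planar and has treewidth at most three after its poles are made adjacent. Gluing two graphs along an edge preserves planarity and does not increase the larger treewidth. So a gadget assembled from a flat skeleton and flat gadgets is flat. The following three cases therefore show that every $L_i$ is flat.
\begin{itemize}
\item The graph $F+as_0$ is a subdivision of $K_4$ with a triangle glued to the edge $hs_0$. Glue it and $F'+bs_0$ to the triangle $abs_0$. The result contains the double wheel and the edge $ab$.
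\item The skeleton of a book consists of triangles glued along $ab$.
\item The skeleton of a ladder is a grid with both poles on the outer face. List its vertices column by column, each column from top to bottom. The sets of four consecutive vertices form a path decomposition, and the first set contains both poles.
\end{itemize}
The pendant vertex $t^*$ does not affect these properties. The treewidth is exactly three because the graph contains a subdivision of $K_4$.
\end{proof}

The treewidth cannot be lowered. By the description of the tree polytope of $2$-trees due to Margot, Prodon, and Liebling~\cite{MPL94}, every instance of treewidth at most two has $\omega=\lambda=\Lambda$. Appendix~\ref{app:tw} proves this in the present notation.

If arbitrary graphs are allowed, the same links show that Proposition~\ref{prop:upper} cannot be improved.

\begin{proposition}\label{prop:tight}
Let $0<\lambda^*<\Lambda^*\le D^*$ be rational, and let $\varepsilon>0$. There is a PCSTP instance with
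\[
\omega=\lambda=\lambda^*,\qquad\Lambda^*-\varepsilon\le\Lambda\le\Lambda^*,\qquad D=D^*.
\]
Consequently, over all instances with at least two potential terminals,
\[
\sup\ \frac{\min_{t\in T_p}v_{LP}(PrizeRCut(t))-v_{LP}(PrizeCut)}{D}=1.
\]
\end{proposition}

\begin{proof}
Choose $i$ such that $\alpha:=B_i\lambda^*/\Lambda^*\ge8$, and choose $k$ such that $2\Lambda^*/(k+2)\le\varepsilon$. In Lemma~\ref{lem:close}, join every two nonadjacent potential terminals, including $t^*$, by an edge of cost $d:=B_iD^*/\Lambda^*\ge B_i$. All edges of $L_i$ cost at most $B_i$, so $D\le d$. Every edge at $t^*$ costs $d$, so $D=d$. Multiplying all costs and prizes by $\Lambda^*/B_i$ gives the required instance.

For the supremum, take $\Lambda^*=D^*=1$ and let $\lambda^*$ and $\varepsilon$ tend to $0$. The matching upper bound is Proposition~\ref{prop:upper}.
\end{proof}

\begin{thebibliography}{99}
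\bibitem{BGT24} J.~Byrka, F.~Grandoni, and V.~Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In \emph{Proc.\ FOCS}, 2024. arXiv:2407.19905.
\bibitem{FPS01} J.~Feigenbaum, C.~H.~Papadimitriou, and S.~Shenker. Sharing the cost of multicast transmissions. \emph{J.\ Comput.\ Syst.\ Sci.}, 63:21--41, 2001.
\bibitem{GM93} M.~X.~Goemans and Y.-S.~Myung. A catalog of Steiner tree formulations. \emph{Networks}, 23:19--28, 1993.
\bibitem{Lju06} I.~Ljubi\'c, R.~Weiskircher, U.~Pferschy, G.~W.~Klau, P.~Mutzel, and M.~Fischetti. An algorithmic framework for the exact solution of the prize-collecting Steiner tree problem. \emph{Math.\ Program.}, 105:427--449, 2006.
\bibitem{Lov73} L.~Lov\'asz. Connectivity in digraphs. \emph{J.\ Combin.\ Theory Ser.\ B}, 15:174--177, 1973.
\bibitem{MPL94} F.~Margot, A.~Prodon, and T.~M.~Liebling. Tree polytope on 2-trees. \emph{Math.\ Program.}, 63:183--191, 1994.
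\bibitem{PT26} P.~Paschmanns and V.~Traub. The bidirected cut relaxation for Steiner tree: Better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.
\bibitem{RK18} D.~Rehfeldt and T.~Koch. Reduction-based exact solution of prize-collecting Steiner tree problems. ZIB Report 18-55, 2018. arXiv:1811.09068.
\bibitem{RK22} D.~Rehfeldt and T.~Koch. On the exact solution of prize-collecting Steiner tree problems. \emph{INFORMS J.\ Comput.}, 2021. doi:10.1287/ijoc.2021.1087.
\bibitem{Vic20} R.~Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. Preprint, 2020.
\end{thebibliography}

\appendix
\section{Further proofs}

\subsection{Proof of Lemma~\ref{lem:net}}\label{app:net}

\begin{proof}
(a) Treat the supplies as arcs from the source. Among all networks that are componentwise at most $(f,z)$ and have the same function $\varphi$, choose one of least total capacity. We claim that it satisfies $\kappa(\{v\})=\varphi(v)$ for all $v$.

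Otherwise, some maximum flow to $v$ leaves an arc $e$ into $v$ unsaturated. The capacity of $e$ is positive and cannot be lowered. So $e$ enters a set $W$ with $\kappa(W)=\varphi(u)$ for some $u\in W$. Choose $W'\ni v$ with $\kappa(W')=\varphi(v)$. Submodularity gives
\[
\kappa(W\cap W')\le\kappa(W)+\kappa(W')-\kappa(W\cup W')\le\varphi(v).
\]
Thus $W\cap W'$ is a minimum cut for $v$. The arc $e$ enters it and must be saturated, a contradiction.

Now set $x_{uv}:=f_{uv}+f_{vu}$ and $y:=\varphi$. By the claim, $g(W)=\kappa(W)$ for all $W$. This implies all assertions.

(b) The edges inside any set $W$ have total $x$-value at most $y(W)$. By the fractional form of Hall's theorem, each $x_{uv}$ can therefore be split into $f_{uv}+f_{vu}$ such that
\[
z_v:=y_v-f(\delta^-(\{v\}))\ge0\qquad\text{for all }v.
\]
Every such split has $\kappa(W)=g(W)$ for all $W$. Hence $\varphi=y$ and $z(V)=g(G)$. Choose a split for which $(z_{t_1},\dots,z_{t_s})$ is lexicographically largest.

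Suppose that a path of arcs with positive capacity leads to $t_i$ from a vertex $v\notin\{t_1,\dots,t_i\}$ with $z_v>0$. Reversing a small amount of capacity along it moves supply from $v$ to $t_i$ and changes no other supply. This contradicts the choice of the split.

So flows to $t_i$ use only the supplies at $t_1,\dots,t_i$, which gives $\varphi(t_i)\le z_{t_1}+\dots+z_{t_i}$. Together with $z\le y$, it also gives $z_{t_1}=y_{t_1}$. Finally, the supplies outside $T_p$ can be deleted without changing $\varphi$ on $T_p$.
\end{proof}

\subsection{Exactness for treewidth two}\label{app:tw}

A graph of treewidth at most two is a subgraph of a $2$-tree, and $x$ can be extended by zeros. For a nonnegative combination of incidence vectors of trees, $g(G)$ is the sum of the weights. So $\Lambda=\omega$ follows from Lemma~\ref{lem:cone} and the following form of the result of~\cite{MPL94}.

\begin{lemma}
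Let $G$ be a $2$-tree and $(x,y)\in\K(G)$. For an edge $uv$, let $\rho(uv):=\min\{g(W)\mid u,v\in W\}$. Then $(x,y)$ is a nonnegative combination of incidence vectors of trees in which, for every edge $uv$, the trees that meet $\{u,v\}$ have total weight at least $\rho(uv)$.
\end{lemma}

\begin{proof}
If $G$ is a single edge $uv$, use that edge and its two ends, with weights $x_{uv}$, $y_u-x_{uv}$, and $y_v-x_{uv}$. Otherwise, let $v$ be a vertex whose only neighbors $a,b$ are adjacent, such that $G-v$ is a $2$-tree. Set
\[
\eta:=\max\{0,x_{av}+x_{bv}-y_v\},\qquad \theta:=y_v-x_{av}-x_{bv}+\eta\ge0.
\]
Delete $v$, increase $x_{ab}$ by $\eta$, and write $g',\rho'$ for the new functions. Only sets $W$ that contain both $a$ and $b$ are affected, and they satisfy
\[
g'(W)=\min\{g(W),g(W\cup\{v\})\}=g(W\cup\{v\})-\theta.
\]
So the new point lies in $\K(G-v)$, and $\rho'\ge\rho$ on the remaining edges. Moreover, $\rho'(ab)+\theta\ge\rho(av)\ge y_v$.

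Decompose the new point by induction. Let $\alpha,\beta,\gamma$ be the weights of the trees that meet $\{a,b\}$ in $\{a\}$, $\{b\}$, and $\{a,b\}$. The numbers $d_a:=x_{av}-\eta$ and $d_b:=x_{bv}-\eta$ are nonnegative, and
\[
d_a\le\alpha+\gamma-\eta,\qquad d_b\le\beta+\gamma-\eta,\qquad d_a+d_b=y_v-\theta-\eta\le\alpha+\beta+\gamma-\eta.
\]
In trees of total weight $\eta$, replace the edge $ab$ by the path $a,v,b$. Attach $v$ as a leaf at $a$ in trees of weight $d_a$, using those without $b$ first. Do the same at $b$ with weight $d_b$, using those without $a$ first. The three inequalities allow these choices to be disjoint. Finally, add the tree $\{v\}$ with weight $\theta$.

The result is a decomposition of $(x,y)$. The trees that meet $\{a,v\}$ have weight
\[
y_a+\theta+\min\{\beta,d_b\}=\min\{\alpha+\beta+\gamma+\theta,\ g(\{a,v\})\}\ge\rho(av).
\]
The edge $bv$ is symmetric, and the weights for all other edges are unchanged.
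\end{proof}

\end{document}
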